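# On the Statistical Price of an Unknown Noise Law in Online Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic control when neither the parameter of the dynamics nor the law of the process noise is known. The noise need not be additive, and its law is unrestricted. We show that regret is controlled by a model-based eluder dimension and by the number of bits in one noise sample. The metric entropy of the noise laws, which is exponentially larger, plays no role. For dynamics that are linear in $p$ parameters, with $n$-dimensional noise, horizon $H$ and $K$ episodes, the minimax regret is $\tilde O(\sqrt{p(p+nH)K})$ and $\Omega(\min\{K,(p+\sqrt{nH})\sqrt K\})$. When $p\ge nH$, the rate is therefore $p\sqrt K$ up to logarithms, the same as when the noise law is known. Independence across time steps is essential: correlated noise can force exponential regret even if its law is known.

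## 1 INTRODUCTION

A controlled system is usually written as $x_{h+1}=f_\theta(x_h,u_h,w_h)$, where $\theta$ is an unknown parameter and $w_h$ is a disturbance. Physics often supplies the form of $f$, but rarely the distribution of $w_h$. Kakade et al. (2020) proved $\sqrt K$ regret for dynamics that are linear in known features with additive Gaussian noise, and left general disturbances to future work. The literature since then has two gaps.

- **The noise law is treated as known.** Extensions beyond Gaussian noise assume a known law or a parametric family. Under a sub-Gaussian assumption alone, the bound of Curi et al. (2020) is exponential in the horizon.
- **General theory charges for density estimation.** One can place the noise law inside a model class $\mathcal M$ and apply a general regret bound. Such bounds depend on the metric entropy of $\mathcal M$, which is then exponential in the dimension of the noise.

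This leads to the following question.

> *How much regret does a learner pay for not knowing the distribution of the noise?*

We start from an idea of Huang, Yardim and He (2024) in mean-field reinforcement learning, where transitions depend on a distribution that the learner never sees. They let each candidate model supply its own version of that distribution. They then convert errors under these versions into errors under a shared one, and control the latter with an eluder dimension defined on next-state laws.

Here the hidden distribution is the noise law. Each candidate parameter explains the data through its own residuals, and so carries its own forecast of the noise. Unlike a mean field, this forecast is not determined by the parameter, and it can stay far from the truth for exponentially many episodes. The analysis must work without it ever becoming accurate.

Our contributions are as follows.

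- For general, possibly non-additive dynamics, we replace $\log|\mathcal M|$ by $\log|\Theta|+H\log|\mathcal W|$, where $\Theta$ is the parameter set and $\mathcal W$ is the noise alphabet (Thm. 5.1).
- For dynamics linear in $p$ parameters, we bound the eluder dimension by $\tilde O(p)$, uniformly over noise laws, noise dimension and horizon (Prop. 4.2). With our lower bounds, this gives the minimax regret up to logarithms when $p\ge nH$ and when $p=O(1)$ (Thm. 5.2).
- We show that temporally correlated noise makes the same systems exponentially hard to learn (Prop. 5.3).

## 2 RELATED WORK

**Control with a Known Noise Law.** Consider $x'=W\phi(x,u)+w$ with $W\in\mathbb R^{n\times d}$, Gaussian noise and total reward in $[0,1]$. Kakade et al. (2020) obtain regret $\tilde O(\sqrt{d(d+n+H)HK})$. Our bound is $\tilde O(n\sqrt{d(d+H)K})$ without knowledge of the noise law. It is better in $H$ and worse in $n$. Their result also allows infinite-dimensional features and unbounded costs, which ours does not. Ren et al. (2022) analyze Gaussian noise, Chowdhury et al. (2021) treat exponential families, and the theory of Sukhija et al. (2025) assumes that the noise is known.

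**Control with an Unknown Noise Law.** Alharbi et al. (2024) obtain $\sqrt K$ regret under unknown additive disturbances when the drift is known. For an unknown drift they require a uniformly accurate estimator, and their bound is linear in the Lipschitz constant of the value function. Zhu and Yu (2026) analyze planning with regression residuals from offline data.

**General Function Approximation.** The eluder dimension is due to Russo and Van Roy (2013). The distributional versions of Huang et al. (2024) and Wang et al. (2025) give bounds that contain $\log|\mathcal M|$. Foster et al. (2021) avoid this term by passing to convex hulls, and Liu et al. (2025) do so by aggregating models into groups. We also aggregate the models that share a parameter. The obstacle is that mixing independent noise processes creates correlated noise, which Prop. 5.3 shows to be intractable in general.

**Borrowed Techniques.** We use the information-theoretic analysis of Russo and Van Roy (2016), and minimax duality as in Lattimore and Szepesvári (2019). Lem. 6.1 adapts correlation rounding (Raghavendra and Tan, 2012). Lem. 6.2 adapts the Markov projection of Derman and Strauch (1966), and Lem. 6.4 is a variant of the decoupling argument of Foster et al. (2021). The symmetrization in Prop. 4.2 is familiar from lattice Gaussians (Banaszczyk, 1993). Related bounds, logarithmic in the size of a group, appear in Cayley graph sparsification (Basu et al., 2026). Prop. 5.3 uses the multiplication triples of Beaver (1991) to build a randomized encoding in the spirit of Ishai and Kushilevitz (2002).

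## 3 BACKGROUND

### 3.1 Setting and Notation

The sets of states $\mathcal X$, actions $\mathcal U$, noise values $\mathcal W$, outputs $\mathcal Y$ and parameters $\Theta$ are finite and may be very large. Sec. 5.3 treats real-valued systems. An episode starts from $x_1\sim\mu_1$. Writing $z_h=(x_h,u_h)$, it evolves for $h\in[H]$ as
$$
w_h\sim\nu_h,\qquad y_h=f_{\theta,h}(z_h,w_h),\qquad x_{h+1}\sim g_h(\cdot\mid z_h,y_h).
$$
The noise is independent across steps and episodes. The learner observes $(z_h,y_h)_{h\le H}$. It knows $\mu_1$, $f$, $g$ and rewards $r_h(z)\ge0$ with $\sum_h\max_z r_h(z)\le1$. It does not know the model $M=(\theta,\nu)$, where $\nu=(\nu_1,\dots,\nu_H)$.

Let $P_h^M(\cdot\mid z)$ be the law of $y_h$ given $z_h=z$. For a policy $\pi$, let $P^{M,\pi}$ be the law of the trajectory and $J_M(\pi)$ the expected total reward. Put $J_M^*=\max_\pi J_M(\pi)$. The regret over $K\ge2$ episodes is $\mathbb E\sum_{k\le K}(J_M^*-J_M(\pi^k))$, and $\mathrm{Reg}_K^*$ is its minimax value over randomized learners and models.

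We write $\mathbb H^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. Then $\mathbb H$ is a metric, $\mathrm{TV}\le\sqrt2\,\mathbb H$, and both $\mathbb H^2$ and $\mathrm{TV}^2$ are at most $\mathrm{KL}/2$. The translate of a law $\nu$ by $v$ is $\nu+v$. We set $L=\lceil\log_2K\rceil+1$. Unsubscripted $c,C>0$ are absolute constants.

### 3.2 Assumptions

**Assumption 1 (Realizability).** The true model lies in $\mathcal M=\Theta\times\mathcal N$, where $\mathcal N\subseteq\Delta(\mathcal W)^H$ is convex.

By default, $\mathcal N$ contains all tuples of laws. The tuples with $\nu_1=\dots=\nu_H$ also form a convex set.

**Assumption 2 (Recoverable Noise).** Each map $w\mapsto f_{\theta,h}(z,w)$ is injective.

Given $\theta$ and $h$, the *label* of $z$ is the kernel $w\mapsto g_h(\cdot\mid z,f_{\theta,h}(z,w))$. Let $N$ be the largest number of distinct labels for any one pair $(\theta,h)$. Always $N\le|\mathcal X||\mathcal U|$.

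**Definition 3.1.** A system is *linearly parametrized* if $\mathcal W=\mathcal Y=\mathbb Z_q^n$, $\Theta=\mathbb Z_q^p$ and
$$
f_{\theta,h}(z,w)=\Phi_h(z)\theta+w
$$
for arbitrary known matrices $\Phi_h(z)\in\mathbb Z_q^{n\times p}$.

Taking $q$ large enough to prevent wrap-around covers bounded fixed-point arithmetic, with $\log q$ as the word length. If $g_h$ depends only on $y$, as when $x_{h+1}=y_h$, then $N\le q^n$. Other choices of $g_h$ describe saturation and known state-dependent noise gains.

## 4 EPISODIC MODEL-BASED ELUDER DIMENSION

We apply the Hellinger eluder dimension of Huang et al. (2024) to whole episodes. For $\mathbf z=(z_1,\dots,z_H)$, let $\psi_h=\mathbb H^2(P_h^M(\cdot|z_h),P_h^{M'}(\cdot|z_h))$ and define
$$
\psi(M,M';\mathbf z)=\mathbb H^2\Big(\bigotimes_hP^M_h(\cdot|z_h),\ \bigotimes_hP_h^{M'}(\cdot|z_h)\Big)=1-\prod_h(1-\psi_h).
$$

**Definition 4.1.** A sequence $\mathbf z^1,\dots,\mathbf z^m$ is *$\varepsilon$-independent around $M$* if for each $i$ there is $M_i\in\mathcal M$ with
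$$
\sum_{j<i}\psi(M,M_i;\mathbf z^j)\le\varepsilon^2,\qquad \psi(M,M_i;\mathbf z^i)>4\varepsilon^2 .
$$
Let $\dim(\mathcal M,\varepsilon_0)$ be the supremum of the lengths of such sequences over $M\in\mathcal M$ and $\varepsilon\ge\varepsilon_0$.

**Comparison with the Step-Wise Dimension.** This is their $\alpha$-weak independence with $\alpha=2$ and one of the two models fixed. Suppose their step-wise Hellinger dimension, with $\alpha=2$ and scale $\varepsilon_0/\sqrt H$, is at most $d_E$ at every step. Each index $i$ above has a step with $\psi_h>4\varepsilon^2/H$. The counting lemma in their Appx. B.3 allows at most $(H+1)d_E$ such indices per step. Hence $\dim(\mathcal M,\varepsilon_0)\le H(H+1)d_E$.

For our main example, the dependence on $H$ disappears.

**Proposition 4.2.** Every linearly parametrized system has $\dim(\mathcal M,\varepsilon_0)\le1+140\,p\log q$ for all $\varepsilon_0>0$.

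The proof, in Appx. A, compares each candidate at two consecutive inputs. This removes the candidate's own noise law and leaves a distance between translates of one shared law. That distance need not resemble a norm, since a multimodal law can nearly coincide with a distant translate of itself. We therefore replace the usual determinant potential by a partition function on the parameter group.

## 5 LEARNING WITH UNKNOWN NOISE: A POSTERIOR SAMPLING APPROACH

### 5.1 Main Algorithm

Let $\mathcal F_k$ contain all trajectories and all random draws of the learner before episode $k$.

> **Algorithm 1.** Input: a finitely supported prior on $\mathcal M$. For $k=1,\dots,K$:
>
> 1. For each $\theta$ in the support of the posterior, set $\bar\nu^\theta=\mathbb E[\nu\mid\theta,\mathcal F_k]$ and $M^\theta=(\theta,\bar\nu^\theta)$.
> 2. Let $\pi^\theta$ be an optimal deterministic Markov policy for $M^\theta$.
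> 3. Draw $\theta'$ from the posterior of $\theta$, and run $\pi^{\theta'}$.

The algorithm samples the parameter but averages the noise law. By convexity, $M^\theta\in\mathcal M$.

### 5.2 Main Results on Statistical Efficiency

**Theorem 5.1 (General Dynamics).** Under Assumptions 1 and 2, let $D=\max\{1,\dim(\mathcal M,1/K)\}$. For every finitely supported prior, the Bayesian regret of Algorithm 1 is at most
$$
400\,L\sqrt{DK\big(1+\log|\Theta|+H\log|\mathcal W|\big)}+\sqrt{HK\log N}.
$$
The same bound holds for $\mathrm{Reg}^*_K$.

The second claim gives one learner that meets the bound for every parameter and every noise law. By comparison, the metric entropy of $\Delta(\mathcal W)$ is of order $|\mathcal W|$.

**Theorem 5.2 (Minimax Regret).**

(a) Every linearly parametrized system satisfies
$$
\mathrm{Reg}_K^*\le C\log q\,\log K\,\sqrt{p(p+nH)K}+\sqrt{HK\log N}.
$$
The last term can be dropped if $g_h$ depends only on $y$.

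(b) For $p\ge1$, $n\ge5$, $H\ge2$ and $q\ge21(\sqrt K+p)$, some linearly parametrized system with $x_{h+1}=y_h$ has
$$
\mathrm{Reg}_K^*\ge c\min\{K,\ (p+\sqrt{nH})\sqrt K\}.
$$
The lower bound $c\min\{K,p\sqrt K\}$ holds for every $n\ge1$, even when all steps share one known noise law.

Thus, for systems with $x_{h+1}=y_h$ and $p\ge nH$, not knowing the noise costs only logarithmic factors in the worst case. For $p=O(1)$, the rate is $\sqrt{nHK}$ up to logarithms. This second cost comes entirely from the noise, since its lower bound holds with $\theta$ known.

**Proposition 5.3 (Correlated Noise).** Let $m$ be a power of two, and allow $(w_1,\dots,w_H)$ to have a known joint law that is not a product. There is a linearly parametrized system with $x_{h+1}=y_h$, $q=2$, $p=m+1$ and $n,H=O(m^2)$ on which every learner has worst-case regret at least $\frac12\min\{K,2^{m-1}\}$.

### 5.3 Generalization to Real-Valued Systems

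**Corollary 5.4.** Let $x_{h+1}=\Phi_h(x_h,u_h)\theta+w_h\in\mathbb R^n$, where $\Phi_h$ and $r_h$ are Borel and the entries of $\Phi_h$ and $\theta\in\mathbb R^p$ lie in $[-1,1]$. Suppose that, for known $\Lambda,R\ge1$, each unknown $\nu_h$ has a density and satisfies
$$
\mathrm{TV}(\nu_h,\nu_h+v)\le\Lambda\|v\|_\infty\ \text{ for all }v,\qquad \nu_h(\|w\|_\infty>R)\le\frac1{HK^2}.
$$
Then some learner has regret at most $C\log(pnHKR\Lambda)\,\log K\,\sqrt{p(p+nH)K}$.

The bound is logarithmic in $\Lambda$ and $R$ and does not depend on the number of actions. It covers discontinuous features and multimodal or heavy-tailed noise, including noise with no mean.

## 6 PROOF SKETCH

We state the lemmas behind Thm. 5.1 here. Complete proofs are in Appx. A and B.

**Step 1: Bound What Must Be Learned about the Noise.** Given $(\theta,\mathcal F_k)$, the noise vector $w^k$ of episode $k$ has law
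$$
Q^\theta=\mathbb E\Big[\bigotimes_h\nu_h\,\Big|\,\theta,\mathcal F_k\Big],
$$
whose marginals are the $\bar\nu^\theta_h$. For the analysis, we introduce a single *ghost episode*. It runs an optimal policy of the true model $M$, independently of the real interaction given $M$. Write $\tilde z_h,\tilde w_h$ for its variables and $b_h$ for the label of $\tilde z_h$. With $\tau^k$ the real trajectory of episode $k$, define
$$
I_k=I(\theta;\tau^k\mid\mathcal F_k,\theta'),\quad
C_k=\mathbb E\,\mathrm{KL}\Big(Q^\theta\,\Big\|\,\bigotimes_h\bar\nu_h^\theta\Big),\quad
B_k=\sum_hI(b_h;w_h^k\mid\theta,\mathcal F_k).
$$

**Lemma 6.1 (Information Budgets).** We have $\sum_kI_k\le\log|\Theta|$, $\ \sum_kC_k\le H\log|\mathcal W|$ and $\sum_kB_k\le H\log N$.

So averaging over the posterior creates little correlation between steps, even if the posterior never concentrates. Knowing $\nu$ also gives a controller little advantage over knowing $\bar\nu^\theta$.

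**Lemma 6.2 (Value of Knowing the Noise Law).** In episode $k$, $\ \mathbb E[J_M^*-J^*_{M^\theta}]\le\sqrt{B_k/2}$.

**Step 2: Relate Value Errors to Information about the Parameter.** The models $M^\theta$ have independent noise, so the eluder dimension applies to them through the next two lemmas.

**Lemma 6.3 (Trajectory Comparison).** For $M,M'\in\mathcal M$ and a policy $\pi$, let $s=\mathbb E_{M,\pi}\,\psi(M,M';\mathbf z)$. Then
$$
s\le4\,\mathbb H^2(P^{M,\pi},P^{M',\pi}),\qquad \mathrm{TV}(P^{M,\pi},P^{M',\pi})\le11\sqrt s .
$$

**Lemma 6.4 (Decoupling).** Fix $M\in\mathcal M$. Let $(M',\mathbf z)$ be a finitely supported random pair with $M'\in\mathcal M$, and let $\mathbf z''$ be a copy of $\mathbf z$ independent of this pair. Then
$$
\mathbb E\sqrt{\mathbb E[\psi(M,M';\mathbf z)\mid M']}\le6L\sqrt{D\big(2\,\mathbb E\psi(M,M';\mathbf z'')+1/K\big)}+\frac2K .
$$

The left side controls the error of a sampled model on its own policy. The right side measures its error on an independently sampled policy, which we bound in terms of $I_k+C_k$.

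## 7 DISCUSSION AND OPEN PROBLEMS

Controlling a system with an unknown noise law does not require estimating that law. When $p\ge nH$, the worst-case regret is the same as with a known law, up to logarithms. Three questions remain.

**The Intermediate Regime.** For $1\ll p\ll nH$, our bounds differ by a factor of at most $O((nH)^{1/4})$, apart from logarithms. Also, the lower bound $\sqrt{nHK}$ uses laws that vary with $h$. A single law shared by all steps might permit horizon-free regret.

**Computation.** The worst-case learner comes from minimax duality, and we do not claim that it is efficient. It would be useful to have an explicit algorithm with the same guarantee given a planning oracle.

**Censored Noise.** Assumption 2 fails when the output hides part of the disturbance, as with lost sales in inventory control. Our bounds on $C_k$ and $B_k$ do not apply there.

## A Proofs for the Eluder Dimension

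### A.1 Proof of Proposition 4.2

Let $\mathbf z^1,\dots,\mathbf z^m$ be $\varepsilon$-independent around $M=(\theta,\nu)$, with witnesses $M_i=(\theta_i,\nu^i)$. Identify each tuple of laws with its product law on $\mathcal W^H$. Put $G=\mathbb Z_q^p$, and let $A_j:G\to\mathcal W^H$ stack the matrices $\Phi_h(z_h^j)$. With $\Delta_i=\theta-\theta_i$, translation invariance gives
$$
\psi(M,M_i;\mathbf z^j)=\mathbb H^2(\nu^i,\ \nu+A_j\Delta_i).
$$

**Conversion to a shared law.** For $j\ge2$ and $a\in G$, define
$$
\chi_j(a)=\mathbb H^2(\nu+A_ja,\ \nu+A_{j-1}a).
$$
This function does not depend on the witnesses. The triangle inequality through $\nu^i$ gives, for $i\ge2$,
$$
\sum_{2\le j<i}\chi_j(\Delta_i)\le4\varepsilon^2,\qquad \sqrt{\chi_i(\Delta_i)}>2\varepsilon-\varepsilon=\varepsilon. \tag{1}
$$

**Properties of $\chi_j$.** Let $\xi=\sqrt\nu\in\ell_2(\mathcal W^H)$, and let $T_a$ be translation by $(A_j-A_{j-1})a$. These operators are orthogonal, $T_aT_b=T_{a+b}$, and
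$$
\chi_j(a)=1-\langle\xi,T_a\xi\rangle=\tfrac12\|\xi-T_a\xi\|^2.
$$
So $\chi_j$ is even, $\chi_j(0)=0$, and $\sqrt{\chi_j}$ is subadditive. Expanding $\|(I-T_a)(I-T_b)\xi\|^2\ge0$ also yields
$$
\chi_j(a+b)+\chi_j(a-b)\le2\chi_j(a)+2\chi_j(b). \tag{2}
$$

**The potential.** For $2\le i\le m+1$, set
$$
\Psi_i=\frac1{8\varepsilon^2}\sum_{2\le j<i}\chi_j,\qquad Z_i=\sum_{a\in G}e^{-\Psi_i(a)},\qquad \rho_i=e^{-\Psi_i}/Z_i .
$$
Then $Z_2=|G|$ and $Z_{m+1}\ge e^{-\Psi_{m+1}(0)}=1$. Fix $2\le i\le m$. Since $\rho_i$ and $\Psi_i$ are even, (2) and (1) give
$$
\mathrm{KL}\big(\rho_i\,\|\,\rho_i(\cdot+\Delta_i)\big)
=\tfrac12\mathbb E_{a\sim\rho_i}\big[\Psi_i(a+\Delta_i)+\Psi_i(a-\Delta_i)-2\Psi_i(a)\big]
\le\Psi_i(\Delta_i)\le\tfrac12 .
$$
Let $E=\{a:\chi_i(a)\le\varepsilon^2/4\}$. Pinsker's inequality gives $\rho_i(E)-\rho_i(E+\Delta_i)\le1/2$. By (1) and subadditivity, $E$ and $E+\Delta_i$ are disjoint. Hence $\rho_i(E)\le3/4$, and
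$$
\frac{Z_{i+1}}{Z_i}=\mathbb E_{\rho_i}e^{-\chi_i/(8\varepsilon^2)}\le\frac34+\frac14e^{-1/32}\le e^{-1/140}.
$$
Multiplying over $i=2,\dots,m$ gives $m-1\le140\log|G|$. ∎

### A.2 Proof of Lemma 6.4

Write $\psi=\psi(M,M';\mathbf z)$ and $\bar\psi=\mathbb E[\psi(M,M';\mathbf z'')\mid M']$. Fix $\beta>0$ and $\varepsilon\ge1/K$, and let $A=\{\bar\psi\le\beta,\ \psi>4\varepsilon^2\}$.

Draw $m=\lfloor\varepsilon^2/(2\beta)\rfloor+1$ independent copies $(M_i,\mathbf z^i)$ of the pair. Call $i$ *good* if copy $i$ satisfies $A$ and $\sum_{j<i}\psi(M,M_i;\mathbf z^j)\le\varepsilon^2$. Given a copy $i$ that satisfies $A$, this sum has mean at most $(m-1)\beta\le\varepsilon^2/2$. By Markov's inequality, $i$ is good with probability at least $\Pr(A)/2$.

The good copies form an $\varepsilon$-independent sequence, so $m\Pr(A)/2\le D$. Substituting $t=4\varepsilon^2$ gives
$$
\Pr(\bar\psi\le\beta,\ \psi>t)\le16D\beta/t\qquad\text{for all }t\ge4/K^2. \tag{3}
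$$

Define the events $E_j=\{2^{-j-1}<\bar\psi\le2^{-j}\}$ for $0\le j<L-1$, and $E_{L-1}=\{\bar\psi\le2^{-(L-1)}\}$. They are determined by $M'$ and partition the sample space. Their probabilities $a_j$ satisfy $\sum_j2^{-j}a_j\le2\mathbb E\bar\psi+1/K$. Integrating (3) over $t\in[4/K^2,1]$ gives
$$
\mathbb E[\psi\mathbf 1_{E_j}]\le4a_j/K^2+32D\,2^{-j}\log K .
$$
By Cauchy–Schwarz,
$$
\mathbb E\Big[\mathbf 1_{E_j}\sqrt{\mathbb E[\psi\mid M']}\Big]\le\sqrt{a_j\,\mathbb E[\psi\mathbf 1_{E_j}]}\le\frac{2a_j}K+\sqrt{32D\,2^{-j}a_j\log K}.
$$
Sum over the $L$ events, apply Cauchy–Schwarz again, and use $32L\log K\le36L^2$. ∎

## B Proofs for the Upper Bounds

### B.1 Proof of Lemma 6.1

The first bound follows from the chain rule for mutual information.

By Assumption 2, $w^k$ is a function of $(\theta,\mathcal F_{k+1})$. So for any finitely valued variable $Y$ that does not depend on $k$,
$$
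\sum_kI(Y;w^k\mid\theta,\mathcal F_k)\le\sum_kI(Y;\mathcal F_{k+1}\mid\theta,\mathcal F_k)=I(Y;\mathcal F_{K+1}\mid\theta)\le\mathrm{Ent}(Y\mid\theta), \tag{4}
$$
where $\mathrm{Ent}$ is Shannon entropy. Given $\theta$, the label $b_h$ takes at most $N$ values. Applying (4) with $Y=b_h$ and summing over $h$ proves the third bound.

For the second bound, the chain rule gives $C_k=\sum_hI(w_h^k;w^k_{<h}\mid\theta,\mathcal F_k)$. Given $M$, each of $w_h^k$ and $\tilde w_h$ has law $\nu_h$ and is independent of $(\mathcal F_k,w^k_{<h})$. We may therefore replace $w_h^k$ by $\tilde w_h$:
$$
C_k=\sum_hI(\tilde w_h;w^k_{<h}\mid\theta,\mathcal F_k).
$$
Now apply (4) with $Y=\tilde w_h$ and sum over $h$. ∎

### B.2 Proof of Lemma 6.2

Condition on $(\theta,\mathcal F_k)$. Let $\pi^\circ_h(\cdot\mid x)$ be the law of the ghost action given $\tilde x_h=x$. Let $\nu_h^\circ(\cdot\mid b)$ be the law of $\tilde w_h$ given $b_h=b$. Define both arbitrarily on null events.

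Let $P^\circ$ be the trajectory law of the process that follows $\pi^\circ$, uses the parameter $\theta$, and draws $w_h$ from $\nu_h^\circ(\cdot\mid b)$, where $b$ is the label of $z_h$.

We claim that $z_h$ under $P^\circ$ has the same law as $\tilde z_h$. This holds for $h=1$. If it holds at step $h$, then the label and the noise at step $h$ have the same joint law in both processes. By the definition of a label, this joint law determines the law of the next state. The definition of $\pi^\circ$ then gives the claim at step $h+1$.

Since rewards add over steps, the expected reward under $P^\circ$ is $\mathbb E[J_M^*\mid\theta,\mathcal F_k]$. The chain rule for relative entropy gives
$$
\mathrm{KL}(P^\circ\,\|\,P^{M^\theta,\pi^\circ})=\sum_h\mathbb E_{b_h}\mathrm{KL}\big(\nu_h^\circ(\cdot\mid b_h)\,\|\,\bar\nu_h^\theta\big).
$$
The marginal of $\tilde w_h$ is $\bar\nu_h^\theta$. Hence the right side, averaged over $(\theta,\mathcal F_k)$, is $\sum_hI(b_h;\tilde w_h\mid\theta,\mathcal F_k)$. This equals $B_k$, because given $M$, each of $\tilde w_h$ and $w_h^k$ has law $\nu_h$ and is independent of $(b_h,\mathcal F_k)$.

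The total reward lies in $[0,1]$ and $J_{M^\theta}(\pi^\circ)\le J^*_{M^\theta}$. Pinsker's and Jensen's inequalities finish the proof. ∎

### B.3 Proof of Lemma 6.3

Write $P=P^{M,\pi}$ and $P'=P^{M',\pi}$. All expectations are under $P$.

**First inequality.** Let $\ell_0=1$ and $\ell_h=\prod_{j\le h}\sqrt{P_j^{M'}(y_j|z_j)/P_j^M(y_j|z_j)}$. Given the trajectory up to $z_h$, the mean of $\ell_h$ is $\ell_{h-1}(1-\psi_h)$, and the mean of $\ell_H$ is at most $\ell_{h-1}$. Therefore
$$
\mathbb H^2(P,P')=1-\mathbb E\ell_H=\sum_h\mathbb E[\ell_{h-1}\psi_h]\ge\mathbb E\Big[\ell_H\sum_h\psi_h\Big]\ge\mathbb E[\ell_H\psi].
$$
Since $\mathbb E\ell_H^2\le1$, we also have $\mathbb E(1-\ell_H)^2\le2\mathbb H^2(P,P')$. For $\psi\in[0,1]$ and $\ell\ge0$, we have $\psi\le2\ell\psi+(1-\ell)^2$. Taking expectations gives $s\le4\mathbb H^2(P,P')$.

**Second inequality.** We use the subadditivity of squared Hellinger distance (Jayram, 2009; Foster et al., 2024, Lem. D.2). For two laws $P,Q$ of a finite sequence $(X_i)$, it states that
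$$
\mathbb H^2(P,Q)\le7\,\mathbb E_P\sum_i\mathbb H^2\big(P(X_i\in\cdot\mid X_{<i}),\,Q(X_i\in\cdot\mid X_{<i})\big).
$$
Put $s_0=\mathbb E\min\{1,\sum_h\psi_h\}$. Let $T$ be the first $h$ with $\sum_{j\le h}\psi_j>1$, or $H+1$ if there is none. Whether $T\le h$ is known before $y_h$ is drawn.

Let $Q$ be the trajectory law that uses $M'$ before step $T$ and $M$ from step $T$ on. Then $\mathbb H^2(P,Q)\le7s_0$, so $\mathrm{TV}(P,Q)\le\sqrt{14s_0}$. The laws $Q$ and $P'$ can be coupled to agree unless $T\le H$. Hence
$$
\mathrm{TV}(Q,P')\le Q(T\le H)\le P(T\le H)+\mathrm{TV}(P,Q)\le s_0+\sqrt{14s_0}.
$$
It follows that $\mathrm{TV}(P,P')\le(1+2\sqrt{14})\sqrt{s_0}$. Finally, $\psi\ge1-e^{-\sum_h\psi_h}$ implies $s\ge(1-1/e)s_0$, which gives the constant $11$. ∎

### B.4 Proof of Theorems 5.1 and 5.2(a)

Given $\mathcal F_k$, the draw $\theta'$ is independent of $M$ and has the same law as $\theta$. So $\mathbb EJ^*_{M^\theta}=\mathbb EJ_{M^{\theta'}}(\pi^{\theta'})$, and the regret of episode $k$ equals
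$$
\mathbb E\big[J_M^*-J^*_{M^\theta}\big]
+\mathbb E\big[J_{M^{\theta'}}(\pi^{\theta'})-J_{M^\theta}(\pi^{\theta'})\big]
+\mathbb E\big[J_{M^\theta}(\pi^{\theta'})-J_M(\pi^{\theta'})\big]. \tag{5}
$$
By Lem. 6.2, the first term is at most $\sqrt{B_k/2}$.

**The third term.** For a fixed policy $\pi$, let $Q^{\theta,\pi}=\mathbb E[P^{M,\pi}\mid\theta,\mathcal F_k]$. This is the trajectory law when the noise vector is drawn from $Q^\theta$. Data processing gives
$$
\mathrm{KL}(Q^{\theta,\pi}\,\|\,P^{M^\theta,\pi})\le\mathrm{KL}\Big(Q^\theta\,\Big\|\,\bigotimes_h\bar\nu_h^\theta\Big). \tag{6}
$$
By Pinsker's and Jensen's inequalities, the third term of (5) is at most $\sqrt{C_k/2}$.

**The second term.** Condition on $(\mathcal F_k,\theta)$. Apply Lem. 6.4 around $M^\theta$ to the pair $(M^{\theta'},\mathbf z)$, where $\mathbf z$ is generated by $\pi^{\theta'}$ in $M^\theta$. The independent copy $\mathbf z''$ is generated in $M^\theta$ by $\pi''=\pi^{\theta''}$, where $\theta''$ is a third independent posterior draw. Using both parts of Lem. 6.3 and then Jensen's inequality, the second term is at most
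$$
66L\sqrt{D(8S_k+1/K)}+\frac{22}K,\qquad S_k=\mathbb E\,\mathbb H^2\big(P^{M^\theta,\pi''},P^{M^{\theta'},\pi''}\big).
$$
Let $\bar Q^\pi=\mathbb E[Q^{\theta,\pi}\mid\mathcal F_k]$, so that $I_k=\mathbb E\,\mathrm{KL}(Q^{\theta,\pi''}\|\bar Q^{\pi''})$. Use the triangle inequality along the chain
$$
P^{M^\theta,\pi''},\quad Q^{\theta,\pi''},\quad\bar Q^{\pi''},\quad Q^{\theta',\pi''},\quad P^{M^{\theta'},\pi''}.
$$
By (6), each outer link has expected squared length at most $C_k/2$. Each inner link has expected squared length at most $I_k/2$. Hence $S_k\le4(C_k+I_k)$.

**Summation.** Put $\Gamma=1+\log|\Theta|+H\log|\mathcal W|$. By Cauchy–Schwarz and Lem. 6.1, the Bayesian regret is at most
$$
\sqrt{\tfrac12HK\log N}+66L\sqrt{32DK\Gamma}+22+\sqrt{\tfrac12K\Gamma}.
$$
This is at most the bound in Thm. 5.1.

**The worst case.** There are finitely many deterministic learners that map past trajectories to deterministic Markov policies. Algorithm 1 is a mixture of them. Regret is bounded, and it is bilinear in the mixture and the prior. The mixtures form a compact simplex, so Sion's minimax theorem gives
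$$
\min_{\text{mixtures}}\ \sup_{M\in\mathcal M}\mathrm{Regret}
=\sup_{\text{finitely supported priors}}\ \min_{\text{mixtures}}\mathrm{Bayesian\ regret}.
$$
This proves the bound on $\mathrm{Reg}_K^*$.

Thm. 5.2(a) follows from Prop. 4.2, with $\log|\Theta|=p\log q$ and $\log|\mathcal W|=n\log q$. If $g_h$ depends only on $y$, then $\log N\le n\log q$, and the last term is absorbed by the first. ∎

### B.5 Proof of Corollary 5.4

Let $\delta=1/(HK^2)$ and $\kappa=1/\lceil\Lambda(p+n)/\delta\rceil$. We build a surrogate system in three steps.

1. Round the entries of $\Phi_h$ and $\theta$ to the nearest multiples of $\kappa$. This moves $\Phi_h\theta$ by at most $p\kappa$ in the sup norm and places it in $\kappa^2\mathbb Z^n$. Round rewards down to multiples of $\delta$.
2. Average each noise density over the cubes of the grid $\kappa^2\mathbb Z^n$. Averaging along coordinate $i$ alone changes $\nu_h$ in total variation by at most $\kappa^{-2}\int_{|t|\le\kappa^2}\mathrm{TV}(\nu_h,\nu_h+te_i)\,dt\le\Lambda\kappa^2$. The averaging operators are $L_1$-contractions, so all $n$ together change it by at most $n\Lambda\kappa^2$.
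3. Condition the noise on the cubes that meet $[-R,R]^n$. This changes it by at most $\delta$.

Each surrogate transition is within $2\delta$ of the real one in total variation.

In the surrogate, the integer index of the cube containing $x_{h+1}$ is an integer matrix times an integer parameter, plus integer noise. The position inside the cube is uniform and independent. The indices are bounded by $(p+R+1)/\kappa^2$. Let $q$ be the smallest odd integer exceeding twice this number, and identify $\mathbb Z_q$ with the centered residues.

Define the *type* of $x$ as the list of its rounded features and rewards over all $(h,u)$. There are finitely many types. By backward induction, the optimal values of the surrogate depend only on the type. So the surrogate is a linearly parametrized system whose states are types, where $g_h(\cdot\mid y)$ is the law of the type of a uniform point in cube $y$.

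Run the learner of Thm. 5.2(a) on the types and cube indices, modulo $q$, observed in the real system. The real and surrogate interactions differ by at most $2\delta HK=2/K$ in total variation. Their optimal values differ by at most $3\delta H$, and rounding the rewards costs at most $\delta H$ per episode. The regret therefore changes by $O(1)$. Finally, $\log q=O(\log(pnHKR\Lambda))$. ∎

## C Proofs for the Lower Bounds

Throughout, $x_1=0$ and $x_{h+1}=y_h$. Unused coordinates, features and rewards are zero. Thm. 5.2(b) follows by taking the harder of the first two constructions.

### C.1 The Parameter Term

This is the hypercube argument for linear bandits (compare Dani et al., 2008), adapted to bounded noise and a known reward.

Let $\sigma=\lceil9\sqrt K\rceil$. At every step, the first noise coordinate has law $\nu(j)=\sigma^{-1}\cos^2(\pi j/(2\sigma))$ on the integers $|j|\le\sigma$. Take $\theta\in\{\pm1\}^p$ and actions $u\in\{\pm1\}^p$. The first coordinate of $x_2$ is $y=\langle u_1,\theta\rangle+w$, and the reward at step 2 is $\frac12+\frac y{2(\sigma+p)}$, clipped to $[0,1]$. Our condition on $q$ prevents wrap-around, and clipping never occurs on reachable states. An episode therefore has regret $1/(\sigma+p)$ for each coordinate in which $u_1$ and $\theta$ differ.

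The function $\sqrt\nu$ is $\pi/(2\sigma^{3/2})$-Lipschitz on $\mathbb Z$ and has fewer than $2\sigma$ nonzero values. Hence
$$
\mathbb H^2(\nu,\nu+2)\le2\pi^2/\sigma^2\le1/(4K).
$$
Suppose two parameters differ in one coordinate. By backward induction over episodes, the two laws of the whole interaction have Hellinger affinity at least $(1-1/(4K))^K\ge3/4$. Their total variation distance is then at most $\sqrt{1-9/16}<2/3$.

For uniform $\theta$, each coordinate of each $u_1$ is thus wrong with probability at least $1/6$. The regret is at least $Kp/(6(\sigma+p))\ge c\min\{K,p\sqrt K\}$. ∎

### C.2 The Noise Term

Take $\theta=(1,0,\dots,0)$, so that the drift can be any known function. Let $m$ be the largest even number at most $n-3$. Then $m\ge\max\{2,n/3\}$. For integer vectors $v=(v_0,\dots,v_m)$, define
$$
s(v)=(-1)^{v_0+v_1v_2+\dots+v_{m-1}v_m}.
$$
Actions are vectors $a\in\{0\}\times\{0,1\}^m$. For uniform $v\in\{0,1\}^{m+1}$, each $s(v+a)$ has mean zero. These functions are also orthonormal, because the exponent of $s(v+a)s(v+a')$ is a nonconstant affine function modulo 2 when $a\ne a'$.

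A state is $x=(e,F,t)$, with a status $e\in\{0,1,2\}$, a flag $F$ and a vector $t$. The statuses mean active, lost and won. Define $\bar e(x)=e$, unless $e=0$ and $F=1$. In that case, set $\bar e(x)=2$ if $s(t)=1$ and $\bar e(x)=1$ otherwise. The dynamics and the only reward are
$$
x_{h+1}=(\bar e(x_h),0,a)+(0,F_h,v^h),\qquad r_H(x)=\mathbf 1\{\bar e(x)=2\}.
$$

The flag $F_h$ is Bernoulli with mean $1/H$. If $F_h=0$, then $v^h=0$. If $F_h=1$, then $v^h=v$ with probability $2^{-m-1}(1+\varepsilon s(v+a_h^*))$. The hidden actions $a_h^*$ are independent and uniform, and
$$
\varepsilon^2=\min\{1,\ mH\log2/(4K)\}.
$$
The first raised flag decides the episode. If it occurs at step $h<H$ under action $a$, the learner wins with probability $\frac12+\frac\varepsilon2\mathbf 1\{a=a_h^*\}$.

One noise sample at step $h$ has relative entropy at most $\varepsilon^2/H$ with respect to its law at $\varepsilon=0$. Noise at other steps is independent of $a_h^*$. So the learner never has more than $K\varepsilon^2/H\le(m\log2)/4$ nats of information about $a_h^*$. This remains true conditionally on no flag having been raised earlier in the current episode. By Fano's inequality, the learner then errs at step $h$ with probability at least $1-\frac14-\frac1m\ge\frac14$.

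Each episode therefore has regret at least
$$
\sum_{h<H}\Big(1-\frac1H\Big)^{h-1}\frac1H\cdot\frac\varepsilon2\cdot\frac14\ge\frac\varepsilon{48}.
$$
Summing over episodes gives $c\min\{K,\sqrt{nHK}\}$. ∎

### C.3 Proof of Proposition 5.3

Work modulo 2. Let $\theta=(1,\theta_1,\dots,\theta_m)$, and let $u\in\{0,1\}^m$ be the first action. Later actions have no effect. Each step emits one bit. Since the first entry of $\theta$ is $1$, noiseless state coordinates can store $u$ and all bits emitted so far.

For fixed $u$, the bit $t_i=\theta_i+u_i+1=\mathbf 1\{\theta_i=u_i\}$ is linear in $\theta$. We define a procedure $S(I,\gamma,r)$, where $I$ is a dyadic block of indices, $\gamma$ is a function of earlier emitted bits, and $r$ is a mask. Its last emitted bit will be $\gamma\prod_{i\in I}t_i+r$.

If $I=\{i\}$, emit $\gamma t_i+r$, using the noise $r$. Otherwise, split $I$ into halves $I_1,I_2$, and let $A,B$ be the products of the $t_i$ over them. Draw fresh uniform masks $r_1,\dots,r_4$ and run four subprocedures in order:

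| Call | Last emitted bit |
|---|---|
| $S(I_1,\gamma,r_1)$ | $o_1=\gamma A+r_1$ |
| $S(I_2,1,r_2)$ | $o_2=B+r_2$ |
| $S(I_1,\gamma o_2,r_3)$ | $o_3=\gamma o_2A+r_3$ |
| $S(I_2,o_1,r_4)$ | $o_4=o_1B+r_4$ |

Then emit $o_3+o_4+o_1o_2+w$, using the noise $w=r+r_1r_2+r_3+r_4$. Since $r_1r_2=(o_1+\gamma A)(o_2+B)$, this bit equals $\gamma AB+r$, as required.

An episode runs $S([m],1,0)$, which takes $(4m^2-1)/3$ steps, and then pays the last emitted bit as its reward. Every drift is linear in $\theta$. Every noise value is a fixed function of the masks, so the joint noise law is known and depends on neither $\theta$ nor $u$.

Each emitted bit except the last is its own mask plus a function of $\theta$, $u$ and the earlier bits. These bits are a triangular bijection of the masks, so they are independent and uniform for every $\theta$ and $u$. The last bit is $\mathbf 1\{u=(\theta_1,\dots,\theta_m)\}$.

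The learner thus sees only whether its guess was correct. For uniform $(\theta_1,\dots,\theta_m)$, its first $\min\{K,2^{m-1}\}$ guesses all fail with probability at least $1/2$. The optimal policy earns $1$ in every episode, which proves the bound. ∎
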